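# A Direct Proof of Asymptotic Linearity for Staggered Difference-in-Differences with Network Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a shorter proof of the asymptotic linear representation that Tagawa (2026, Theorem 5.1) obtains for staggered difference-in-differences estimators under network spillovers. With probability approaching one, the norm of the population estimating equation dominates a fixed multiple of the distance to its root on the entire parameter space. One bound on the sampling error then yields both the root-$N$ rate and the representation. The proof needs no preliminary consistency result, no uniform law for the levels of the equations, and no inverse of a sample Jacobian. Its hypotheses follow from those of the original theorem, and it bounds the remainder explicitly. We also prove the accompanying joint normality result without citing a central limit theorem.

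## 1 Introduction

When units adopt a policy at different dates, one unit's adoption may affect the outcomes of others. Tagawa (2026) separates the resulting total effect into switching and spillover components and estimates them by outcome regression and doubly robust methods. The one theorem of that paper, Theorem 5.1, states that the event-time estimators are asymptotically linear. Its Corollary 5.2 deduces joint normality under spatial dependence.

The original proof first obtains consistency from a uniform law for the estimating equations. It expands the sample equations and shows that their Jacobian, averaged along a random segment, converges. It then inverts that random matrix, replaces the inverse by its population counterpart, and expands the aggregation map.

We work instead with the population equation evaluated at the estimator. Up to a negligible residual and a vanishing multiple of the estimation error, this vector is the negative of the average score. Its norm is also at least a fixed multiple of the estimation error, wherever the estimator lies. Comparing the two statements gives the rate, and substituting the rate into the first gives the representation. The complete proof, in Appendix A.1, uses only the mean value inequality and Markov's inequality.

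### Related literature

The original argument follows the pattern in Newey and McFadden (1994). The closest earlier proofs to ours are those of Pakes and Pollard (1989, Theorem 3.3) and van der Vaart (1998, Theorem 5.21). They also avoid inverting a sample Jacobian, and the step that absorbs a small multiple of the estimation error is taken from them. Their lower bound on the population equation is local. They therefore assume consistency, which must come from a separate theorem. Extending the lower bound to the whole parameter space takes one line and removes that stage. This is the saving relative to those proofs, and no individual inequality below is claimed as new.

Global bounds of a similar form appear as an assumption in Chernozhukov et al. (2018, Assumption 3.3) and, under a rank condition at every parameter value, in Forneron and Zhong (2023). Kuchibhotla (2018) derives deterministic expansions from a fixed-point theorem. That method locates an exact root near the population root, so a further argument is needed for an arbitrary approximate root, which Tagawa's theorem allows.

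For normality, Tagawa invokes the central limit theorem of Kojevnikov, Marmer, and Song (2021), as adapted in a proof in Xu (2026). That theorem rests on Stein's lemma and on general covariance inequalities for unbounded transformations. We combine the decomposition of Bolthausen (1982) with the differential equation for the characteristic function used by Tikhomirov (1980). The truncation is standard for the dependence notion of Doukhan and Louhichi (1999). The method of counting neighboring pairs is due to Kojevnikov, Marmer, and Song.

Section 2 recalls the estimators, Section 3 states the results, and Appendix A proves them.

## 2 Setup

### 2.1 Framework and policy effects

The definitions in this section are those of Tagawa (2026). Unit $i\in\{1,\dots,N\}$ has covariates $X_i$ and adoption date $G_i$, where $G_i=\infty$ means that it never adopts. Its potential outcome under adoption date $g$ and exposure $h$ is $Y_{it}(g,h)$. Realized and counterfactual exposures are $H^1_{it}$ and $H^0_{it}$. The sigma-field $\mathcal C_N$ contains the network and the other predetermined information.

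Let $\mathbb E_g$ and $\mathbb E_\infty$ denote means in cohort $g$ and among never-treated units, for a uniformly drawn unit and given $\mathcal C_N$. With $t=g+l$, the effects are

$$
\begin{aligned}
\tau^{TE}(g,l)&=\mathbb E_g[Y_{it}(g,H^1_{it})-Y_{it}(\infty,H^0_{it})],\\
\tau^{SW}(g,l)&=\mathbb E_g[Y_{it}(g,H^1_{it})-Y_{it}(\infty,H^1_{it})],\\
\tau^{SP}_\infty(g,l)&=\mathbb E_\infty[Y_{it}(\infty,H^1_{it})-Y_{it}(\infty,H^0_{it})],
\end{aligned}
$$

and $\tau^{SP}=\tau^{TE}-\tau^{SW}$. For each $l$ in a fixed finite set, each effect is averaged over a fixed finite set of cohorts $\mathcal G_l$ with weights proportional to the cohort probabilities. The vector $\boldsymbol\zeta$ collects these averages.

### 2.2 Joint estimating equations

The parameter $\theta\in\Theta\subset\mathbb R^d$ consists of nuisance coefficients, cell effects $\tau^{TE}_{g,l},\tau^{SW}_{g,l},\tau^{\infty}_{g,l}$, and cohort masses $s_g$. The nuisance coefficients index outcome regressions $m^Q_{g,l}$ and odds $\lambda^Q_{g,l}$. Write $\Delta Y_{it}$ for the outcome change since a common baseline, and put $H^{TE}_{it}=H^0_{it}$ and $H^{SW}_{it}=H^1_{it}$.

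The function $\Psi_{i,N}(\theta)\in\mathbb R^d$ stacks the nuisance scores with

$$
\begin{aligned}
&\frac{\mathbf 1\{G_i=g\}}{s_g}\{\Delta Y_{it}-m^Q_{g,l}(X_i,H^Q_{it})\}\\
&\qquad-\frac{\mathbf 1\{G_i=\infty\}}{s_g}\lambda^Q_{g,l}(X_i,H^1_{it})\{\Delta Y_{it}-m^Q_{g,l}(X_i,H^1_{it})\}-\tau^Q_{g,l}
\end{aligned}
$$

for $Q\in\{TE,SW\}$, and with

$$
\mathbf 1\{G_i=\infty\}\{\Delta Y_{it}-m^{TE}_{g,l}(X_i,H^0_{it})-\tau^\infty_{g,l}\},
\qquad \mathbf 1\{G_i=g\}-s_g .
$$

This is the doubly robust system. The outcome regression system sets the odds to zero and omits their scores. Define

$$
\widehat\Psi_N(\theta)=\frac1N\sum_{i=1}^N\Psi_{i,N}(\theta),
\qquad
\Psi_N(\theta)=\mathbb E[\widehat\Psi_N(\theta)\mid\mathcal C_N].
$$

Let $\theta_N^0$ be the $\mathcal C_N$-measurable population root, so that $\Psi_N(\theta_N^0)=0$. The aggregation map $a$ has coordinates

$$
a_l^Q(\theta)=\frac{\sum_{g\in\mathcal G_l}s_g\tau^Q_{g,l}}{\sum_{g\in\mathcal G_l}s_g},
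\quad Q\in\{TE,SW,\infty\},
\qquad a_l^{SP}=a_l^{TE}-a_l^{SW}.
\tag{2.1}
$$

The estimator is $\widehat{\boldsymbol\zeta}=a(\widehat\theta_N)$, where $\widehat\theta_N$ approximately solves the sample equations. Finally, set

$$
\begin{gathered}
\xi_i=\Psi_{i,N}(\theta_N^0),\qquad
S_N=\frac1N\sum_{i=1}^N\xi_i,\qquad
\Omega_N=\operatorname{Var}(\sqrt N S_N\mid\mathcal C_N),\\
J_N=\nabla\Psi_N(\theta_N^0),\qquad
A_N=\nabla a(\theta_N^0),\qquad
\varphi_{i,N}=-A_NJ_N^{-1}\xi_i .
\end{gathered}
$$

Vectors carry the Euclidean norm and matrices the operator norm. Conditional expectations are computed from regular conditional distributions.

## 3 Inference

### 3.1 Asymptotic linear representation

**Assumption 3.1 (Regularity).** The following hold for constants $c_0,C_0\in(0,\infty)$ that do not depend on $N$.

(i) The fixed set $\Theta$ is compact and convex, with diameter $D$. The estimator $\widehat\theta_N\in\Theta$ is measurable, and $e_N\equiv\|\widehat\Psi_N(\widehat\theta_N)\|=o_p(N^{-1/2})$.

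(ii) The root $\theta_N^0$ is interior to $\Theta$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, with probability approaching one, $\|\Psi_N(\theta)\|\ge c_\epsilon$ for all $\theta\in\Theta$ with $\|\theta-\theta_N^0\|\ge\epsilon$.

(iii) Each $\Psi_{i,N}$ is continuously differentiable on a neighborhood of $\Theta$. On $\Theta$, the function and its Jacobian are bounded by $B_{i,N}$ and the Jacobian is $L_{i,N}$-Lipschitz, where $\mathbb E[B_{i,N}+L_{i,N}\mid\mathcal C_N]\le C_0$.

(iv) $\delta_N\equiv\sup_{\theta\in\Theta}\|\nabla\widehat\Psi_N(\theta)-\nabla\Psi_N(\theta)\|=o_p(1)$.

(v) $\sigma_{\min}(J_N)\ge c_0$.

(vi) On the closed ball of radius $c_0$ about $\theta_N^0$, the Jacobian of $a$ exists, is bounded by $C_0$, and is $C_0$-Lipschitz.

(vii) $\operatorname{tr}\Omega_N=O_p(1)$.

After a change of constants, each part follows from the part with the same number in Tagawa's Assumption C.1. The fixed radius in part (vi) can also be checked directly. Tagawa's Assumption 5.1(iii) bounds the population cohort masses away from zero, and $\Theta$ is bounded. The ratios in (2.1) therefore have uniformly bounded first and second derivatives on a ball of fixed radius about $\theta_N^0$.

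**Theorem 3.1 (Asymptotic linear representation).** *Under Assumption 3.1, if $a(\theta_N^0)=\boldsymbol\zeta$, then*

$$
\sqrt N(\widehat{\boldsymbol\zeta}-\boldsymbol\zeta)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_{i,N}+R_N,
\qquad
R_N=O_p\big(\sqrt N e_N+\delta_N+N^{-1/2}\big)=o_p(1).
\tag{3.1}
$$

*Proof.* See Appendix A.1. ∎

Tagawa's Theorem 5.1 assumes $a(\theta_N^0)=\boldsymbol\zeta$ for the total, switching, and never-treated spillover coordinates. Equality in the remaining coordinates follows by subtraction. The conclusions of that theorem are the corresponding rows of (3.1), so Theorem 3.1 contains it for both systems of estimators.

**Remark 3.1.** Tagawa also assumes $\sup_\Theta\|\widehat\Psi_N-\Psi_N\|=o_p(1)$. Our proof does not use this condition. It is in fact redundant, because the mean value inequality bounds the supremum by $\|S_N\|+D\delta_N$. The proof uses the separation in part (ii) at a single value of $\epsilon$.

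### 3.2 Joint normality

Let $\rho$ be a $\mathcal C_N$-measurable metric on the units. The distance between two sets is the smallest distance between their elements. For a real function $f$ of several scores, let $\|f\|_{BL}=\|f\|_\infty+\operatorname{Lip}(f)$, where distances between arguments are summed over units.

**Assumption 3.2 (Spatial dependence).**

(i) The matrices $J_N,A_N,\Omega_N$ converge in probability to deterministic limits $J,A,\Omega$. For some $p>4$, $\mathbb E[\|\xi_i\|^p\mid\mathcal C_N]\le C_0$ for all $i$ and $N$.

(ii) There are $\mathcal C_N$-measurable coefficients $\eta_N(s)\in[0,1]$, with $\eta_N(0)=1$, such that

$$
|\operatorname{Cov}(f(\xi_I),f'(\xi_{I'})\mid\mathcal C_N)|
\le C_0|I||I'|\,\|f\|_{BL}\|f'\|_{BL}\,\eta_N(s)
\tag{3.2}
$$

almost surely, for all integers $s\ge1$, all sets with $\rho(I,I')\ge s$, and all bounded Lipschitz $f,f'$.

(iii) If $\Omega\ne0$, there are positive integers $r_N$ for which

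$$
\Delta_0\equiv N^{3/2}\eta_N(r_N)^{1-1/p},
\qquad
\Delta_k\equiv\frac1{N^{1+k/2}}\sum_{i,j}n_{ij}^k\,\eta_N(s_{ij})^{1-(2+k)/p}\quad(k=1,2)
$$

are all $o_p(1)$. Here $s_{ij}=\lfloor\rho(i,j)\rfloor$ and

$$
n_{ij}=|\{i':\rho(i,i')\le r_N,\ \rho(j,i')>s_{ij}-1\}|.
$$

Part (i) is contained in Tagawa's Assumption C.1. Part (ii) writes out the conditional $\psi$-dependence in Tagawa's Assumption 5.2(ii). Part (iii) follows from Tagawa's Assumption C.2, which normalizes by $(Nv^\top\Omega_Nv)^{1/2}$ in directions with $v^\top\Omega v>0$. That normalizer has exact order $\sqrt N$. The diameter, shell growth, and summability conditions of Assumption 5.2 are not needed.

**Corollary 3.2 (Joint asymptotic normality).** *Add Assumption 3.2 to the conditions of Theorem 3.1, and let $\Gamma=AJ^{-1}\Omega J^{-\top}A^\top$. The bounded-Lipschitz distance between $\mathcal N(0,\Gamma)$ and the law of $\sqrt N(\widehat{\boldsymbol\zeta}-\boldsymbol\zeta)$ given $\mathcal C_N$ tends to zero in probability. The matrix $\Gamma$ may be singular.*

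*Proof.* See Appendix A.3. ∎

This is the conclusion of Tagawa's Corollary 5.2.

## 4 Conclusion

The asymptotic linear representation follows from an upper and a lower bound on the population equation at the estimator. Both bounds are valid on the whole parameter space, so consistency does not have to be established first. The proofs use the estimating equations only through Assumptions 3.1 and 3.2. They therefore also cover weighted and cohort-specific estimators that satisfy those assumptions.

## Appendix A. Inference proofs

### A.1 Proof of Theorem 3.1

Drop the subscript $N$ and write $u=\widehat\theta-\theta^0$. Roman numerals refer to Assumption 3.1. By (iii), we may differentiate under the conditional expectation, so $\nabla\Psi$ is $C_0$-Lipschitz on $\Theta$. Apply the mean value inequality on the segment from $\theta^0$ to $\widehat\theta$, first to $\theta\mapsto\Psi(\theta)-J\theta$ and then to $\widehat\Psi-\Psi$:

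$$
\|\Psi(\widehat\theta)-Ju\|\le C_0\|u\|^2,
\qquad
\|\Psi(\widehat\theta)+S\|\le e+\delta\|u\|.
\tag{A.1}
$$

Put $\epsilon=c_0/(2C_0)$ and $\kappa=\min\{c_0/2,\ c_\epsilon/D\}$. With probability approaching one, the separation in (ii) holds at this $\epsilon$ and $\delta\le\kappa/2$. Work on that event.

If $\|u\|\le\epsilon$, the first bound in (A.1) and (v) give $\|\Psi(\widehat\theta)\|\ge c_0\|u\|/2$. Otherwise $\|\Psi(\widehat\theta)\|\ge c_\epsilon\ge c_\epsilon\|u\|/D$. In either case,

$$
\kappa\|u\|\le\|\Psi(\widehat\theta)\|\le\|S\|+e+\tfrac\kappa2\|u\|.
\tag{A.2}
$$

Since $\mathbb E[S\mid\mathcal C_N]=\Psi(\theta^0)=0$, we have $\mathbb E[N\|S\|^2\mid\mathcal C_N]=\operatorname{tr}\Omega_N=O_p(1)$. The conditional Markov inequality gives $S=O_p(N^{-1/2})$, and (A.2) gives $u=O_p(N^{-1/2})$.

In particular, $\|u\|\le c_0$ with probability approaching one. Then (v), (vi), and (A.1) yield

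$$
\begin{aligned}
\|a(\widehat\theta)-a(\theta^0)+AJ^{-1}S\|
&\le\|a(\widehat\theta)-a(\theta^0)-Au\|+\|AJ^{-1}\|\,\|Ju+S\|\\
&\le C_0\|u\|^2+\frac{C_0}{c_0}\big(C_0\|u\|^2+e+\delta\|u\|\big).
\end{aligned}
$$

The left side equals $\|R_N\|/\sqrt N$, and the right side is $O_p(e+\delta N^{-1/2}+N^{-1})$. ∎

### A.2 A bound for the characteristic function

The rest of the appendix is needed only for Corollary 3.2.

Outside one null set, (3.2) holds for all bounded Lipschitz functions at once. Indeed, the unit ball of $\|\cdot\|_{BL}$ has a countable subset that is dense under locally uniform convergence, and bounded convergence extends the inequality from that subset. We may therefore fix a realization of the conditional law and omit the conditioning in this subsection.

Fix $v\in\mathbb R^d$ and let $Z_i=v^\top(\xi_i-\mathbb E\xi_i)$. The symbol $\lesssim$ hides constants that depend only on $v,p,C_0$. We have $\mathbb E|Z_i|^p\lesssim1$, and the $Z_i$ satisfy (3.2) with $C_0\max\{1,\|v\|\}^2$ in place of $C_0$. Write $\eta=\eta_N$, $r=r_N$, and $\iota=\sqrt{-1}$.

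**Lemma A.1 (Covariances).** *Let $s\ge0$ be an integer.*

*(a) Let $U$ and $V$ each be a product of one or two factors of the form $Z_i$ or $|Z_i|$, with $q$ factors in total. If their index sets are at distance at least $s$, then $|\operatorname{Cov}(U,V)|\lesssim\eta(s)^{1-q/p}$.*

*(b) Let $U=Z_i$ and $V=\exp(\iota x\sum_{j\in I}Z_j)$, where $|x|\le1$ and $\rho(i,j)\ge s$ for all $j\in I$. Then $|\mathbb E[UV]|\lesssim N\eta(s)^{1-1/p}$.*

*Proof.* For $M\ge1$, clip every factor to $[-M,M]$ and call the resulting products $U_M,V_M$. In case (b), take $q=1$ and $V_M=V$, and note that $\mathbb EU=0$.

Let $Z^*$ be the largest absolute value of the $q$ original factors. Each of $|U-U_M|$, $|V-V_M|$, and $|UV-U_MV_M|$ is at most

$$
(Z^*)^q\mathbf 1\{Z^*>M\}\le (Z^*)^pM^{q-p}.
$$

Since $\mathbb E|U|$, $\mathbb E|V|$, and $\mathbb E(Z^*)^p$ are bounded, clipping changes the covariance by $\lesssim M^{q-p}$.

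A clipped product of $k\le2$ factors has $\|\cdot\|_{BL}\le3M^k$. In case (b), the real and imaginary parts of $V$ have $\|\cdot\|_{BL}\le2$ and involve at most $N$ units. Thus (3.2) bounds the clipped covariance by a constant times $M^q\eta(s)$ in case (a) and $NM\eta(s)$ in case (b). For $s=0$, the same bounds follow from boundedness and $\eta(0)=1$. Take $M=\eta(s)^{-1/p}$, or let $M\to\infty$ if $\eta(s)=0$. ∎

**Lemma A.2 (Characteristic function).** *Let $W=N^{-1/2}\sum_iZ_i$ and $\omega=\mathbb EW^2$. Then*

$$
|\mathbb Ee^{\iota W}-e^{-\omega/2}|\lesssim\Delta_0+\Delta_0^{2/3}+\Delta_1+\Delta_2^{1/2}.
$$

*Proof.* For $\phi(t)=\mathbb Ee^{\iota tW}$,

$$
\phi(1)-e^{-\omega/2}=\int_0^1e^{-\omega(1-t^2)/2}\{\phi'(t)+\omega t\phi(t)\}\,dt .
$$

It suffices to bound the expression in braces for $t\in[0,1]$. Write $i\sim j$ when $\rho(i,j)\le r$, including $i=j$, and define

$$
W_i=N^{-1/2}\sum_{j\sim i}Z_j,
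\qquad
F=N^{-1/2}\sum_iZ_iW_i .
$$

Taylor's formula shows that $e^{\iota tW}-e^{\iota t(W-W_i)}-\iota tW_ie^{\iota tW}$ has modulus at most $W_i^2/2$. Multiply this expression by $\iota Z_i/\sqrt N$, sum over $i$, and take expectations. Using $\mathbb E|F-\omega|\le|\omega-\mathbb EF|+\operatorname{Var}(F)^{1/2}$, we obtain

$$
\begin{aligned}
|\phi'(t)+\omega t\phi(t)|\le{}&
\frac1{\sqrt N}\sum_i\big|\mathbb E[Z_ie^{\iota t(W-W_i)}]\big|+|\omega-\mathbb EF|\\
&+\frac1{\sqrt N}\sum_i\mathbb E[|Z_i|W_i^2]+\operatorname{Var}(F)^{1/2}.
\end{aligned}
$$

The first term is $\lesssim\Delta_0$ by Lemma A.1(b). For the second, Lemma A.1(a) gives

$$
|\omega-\mathbb EF|\le\frac1N\sum_{i\not\sim j}|\operatorname{Cov}(Z_i,Z_j)|
\lesssim N\eta(r)^{1-2/p}\le\Delta_0^{2/3},
$$

because $\eta(r)\le1$ and $1-2/p\ge\frac23(1-1/p)$ for $p\ge4$.

Expand the last two terms and apply Lemma A.1(a), noting that $\mathbb E[|Z_i|Z_{i'}Z_j]=\operatorname{Cov}(|Z_i|Z_{i'},Z_j)$. With sums over ordered pairs,

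$$
\begin{aligned}
\frac1{\sqrt N}\sum_i\mathbb E[|Z_i|W_i^2]
&\lesssim\frac1{N^{3/2}}\sum_{i\sim i'}\sum_{j}\eta\big(\lfloor\rho(\{i,i'\},\{j\})\rfloor\big)^{1-3/p},\\
\operatorname{Var}(F)
&\lesssim\frac1{N^2}\sum_{i\sim i'}\sum_{j\sim j'}\eta\big(\lfloor\rho(\{i,i'\},\{j,j'\})\rfloor\big)^{1-4/p}.
\end{aligned}
$$

Both right sides are symmetric in $i,i'$, and the second is also symmetric in $j,j'$. At the cost of a factor of at most four, we may keep only the terms in which $(i,j)$ attains the distance between the sets. In such a term, $\rho(i',j)\ge\rho(i,j)>s_{ij}-1$, so $i'$ has at most $n_{ij}$ possible values. Likewise, $j'$ has at most $n_{ji}$. The first right side is therefore $\lesssim\Delta_1$. The second is $\lesssim\Delta_2$, since $2n_{ij}n_{ji}\le n_{ij}^2+n_{ji}^2$ and $s_{ij}=s_{ji}$. ∎

### A.3 Proof of Corollary 3.2

Theorem 3.1 gives

$$
\sqrt N(\widehat{\boldsymbol\zeta}-\boldsymbol\zeta)=-A_NJ_N^{-1}\sqrt N S_N+R_N .
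$$

The variable $\mathbb E[\min\{\|R_N\|,1\}\mid\mathcal C_N]$ has mean tending to zero, so it is $o_p(1)$. From any subsequence, extract a further one along which this limit and those in Assumption 3.2 hold almost surely. Fix a realization outside the exceptional null sets.

The conditional means of the scores sum to zero. Hence, in Lemma A.2, $W=v^\top\sqrt N S_N$ and $\omega=v^\top\Omega_Nv$. If $\Omega\ne0$, that lemma and Lévy's continuity theorem show that the conditional law of $\sqrt N S_N$ converges to $\mathcal N(0,\Omega)$. If $\Omega=0$, the same conclusion follows from $\operatorname{tr}\Omega_N\to0$.

Under the conditional laws, $R_N\to0$ in probability, and the matrices $A_NJ_N^{-1}$ are constants converging to $AJ^{-1}$. The limit $J$ is invertible by Assumption 3.1(v). Slutsky's lemma gives the limit law $\mathcal N(0,\Gamma)$. Every subsequence thus has a further subsequence along which the bounded-Lipschitz distance tends to zero almost surely, which proves convergence in probability. ∎
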